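# Total mass, $L_1$ optimality and $L_q$ blow-up of the probit local likelihood copula density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular estimator of the copula density maps the ranks to normal scores, fits a log-quadratic density locally, and transforms back. It was designed for the boundary of the unit square, yet its theory concerns fixed interior points. Here it is asked whether it converges on the whole square. The answer is yes in $L_1$ and, at all the usual bandwidths, no in every $L_q$ with $q>1$. For any data and any bandwidth matrix, in any dimension, the local log-quadratic estimate with Gaussian kernel has total mass between two dimensional constants, and its $L_1$ error is bounded by a constant times the errors of two ordinary kernel estimates. The rank-based estimator is consequently $L_1$-consistent for every copula density. It also attains the minimax rate $n^{-2/5}$ on classes containing the Gaussian, Student, Clayton, Gumbel and Frank copulas. At that same bandwidth, however, its integrated squared error exceeds $\exp\{n^{1/5}/(20\log n)\}$ for every large sample that is not perfectly monotone. For smooth non-Gaussian copulas, no vanishing bandwidth gives better than a logarithmic $L_2$ rate. Nearest-neighbour bandwidths of the recommended order lose the optimal $L_1$ rate.

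**Keywords:** copula density; local likelihood density estimation; probit transformation; universal consistency; minimax rate; unbounded density.

## 1 Introduction

Let $(X,Y)$ have continuous marginal distribution functions $F_X$ and $F_Y$. Its copula is the law of $(U,V)=(F_X(X),F_Y(Y))$ on $\mathcal I=[0,1]^2$, and the density $c$ of that law is the *copula density*. Estimating $c$ is awkward: the support has a boundary, $c$ is often unbounded there, and only the ranks of the $U_i$ and $V_i$ are observed.

Building on Charpentier, Fermanian and Scaillet (2007) and Geenens (2014), Geenens, Charpentier and Paindaveine (2017), hereafter GCP, proposed to estimate the density of $(\Phi^{-1}(U),\Phi^{-1}(V))$ by local likelihood (Loader, 1996; Hjort and Jones, 1996) and to transform back. The log-quadratic version did best in their simulations. It has since been adopted in software and in vine copula models (Nagler, Schellhase and Czado, 2017; Nagler, 2018).

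The evidence for the method comes from integrated errors, whereas the theorems of GCP give asymptotic normality at a fixed point of $(0,1)^2$. The general literature does not close this gap. Strähl, Ziegel and Dümbgen (2020) work near a point where the density is positive and smooth. Park, Kim and Jones (2002) and Hall and Tao (2002) study integrated criteria through asymptotic expansions for smooth densities. Minimax rates from ranks are available for wavelet and projection estimators (Autin, Le Pennec and Tribouley, 2010; Ngounou Bakam and Pommeret, 2020), but in $L_2$, a space which contains no tail-dependent copula density (Beare, 2010).

The obstacle is that the estimate involves the inverse of a local covariance matrix. On the probit scale there are always windows holding only one or two observations. That matrix is then almost singular, and no expansion applies. It is not even clear that the mass of the estimate stays bounded as the data vary.

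The aim of this paper is to determine what such windows do. They produce spikes of enormous height, but never carry more than a constant times the empirical mass around them. This leads to a deterministic inequality which transfers the $L_1$ theory of kernel estimators (Devroye, 1983; Devroye and Györfi, 1985) to local log-quadratic likelihood. No earlier mass bound or universal consistency theorem for this estimator seems to be available.

Section 2 fixes the notation. Section 3 gives the global properties of the estimator, and Section 4 examines whether another choice of bandwidth avoids the blow-up. Section 5 concludes.

## 2 Probit local likelihood copula density estimation

### 2.1 Probit transformation

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The vector $Z=(S,T)=(\Phi^{-1}(U),\Phi^{-1}(V))$ has standard normal margins and density
$$f(s,t)=c(\Phi(s),\Phi(t))\,\phi(s)\phi(t).\tag{2.1}$$
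Let $\hat U_i$ and $\hat V_i$ be the ranks of $X_i$ and $Y_i$ divided by $n+1$. Let $\hat\mu_n$ be the empirical measure of the points $\hat Z_i=(\hat S_i,\hat T_i)=(\Phi^{-1}(\hat U_i),\Phi^{-1}(\hat V_i))$. Through (2.1), an estimate of $f$ gives an estimate of $c$ with the same integral and the same $L_1$ error.

### 2.2 The local log-quadratic fit

Let $\mu$ be a probability measure on $\mathbb R^d$, let $\varphi_H$ be the $\mathcal N(0,H)$ density, and put $p=\varphi_H*\mu$. Denote by $m(x)$ and $\Sigma(x)$ the mean and covariance matrix of the local law
$$\mu_x(dy)=\varphi_H(x-y)\,\mu(dy)/p(x).$$
The local log-quadratic likelihood fit with kernel $\varphi_H$ has the closed form
$$L_H\mu(x)=p(x)\left(\frac{\det H}{\det\Sigma(x)}\right)^{1/2}\exp\left\{-\tfrac12(x-m(x))^\top\Sigma(x)^{-1}(x-m(x))\right\};\tag{2.2}$$
see Hjort and Jones (1996, Section 5) and Strähl et al. (2020, Section 2.4). If $\mu$ is carried by a hyperplane, the fit does not exist and $L_H\mu$ is set to $p$. For $\hat\mu_n$ this happens only when the sample is *perfectly monotone*, meaning that the two rankings are equal or reversed.

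Back-transforming $L_H\hat\mu_n$ gives GCP's estimator $\tilde c^{(\tau,2)}$, denoted $\tilde c_H$ here. Back-transforming $\varphi_H*\hat\mu_n$ gives their 'naive' estimator $\hat c_H$. A scalar subscript $h$ stands for $H=h^2I$.

For a signed measure $\nu$, put $j_h\nu=(\varphi_h*\nu,\ h\nabla\varphi_h*\nu,\ h^2\nabla^2\varphi_h*\nu)$. Then (2.2) reads $L_h\mu=\Lambda(j_h\mu)$, where
$$\Lambda(y_0,y_1,y_2)=\frac{y_0\exp(-a^\top\Omega^{-1}a/2)}{\sqrt{\det\Omega}},\qquad a=\frac{y_1}{y_0},\quad\Omega=I+\frac{y_2}{y_0}-aa^\top.$$
The function $\Lambda$ is homogeneous of degree one and smooth near $(1,0,0)$. In its expansion there, the terms in $|a|^2$ from the determinant and from the exponent cancel:
$$\Lambda(y_0,y_1,y_2)=y_0-\tfrac12\operatorname{tr}y_2+O(|y_1|^4+|y_2|^2).\tag{2.3}$$

## 3 Global properties

### 3.1 Total mass and comparison with the naive estimator

The first two results involve no sampling model.

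**Proposition 3.1.** *There is a constant $A_d$, depending only on $d$, such that for every probability measure $\mu$ on $\mathbb R^d$ and every positive definite $H$,*
$$A_d^{-1}\le\int L_H\mu\le A_d.$$

*Proof.* See Appendix.

**Theorem 3.1.** *There is a constant $B_d$, depending only on $d$, such that for all such $\mu$ and $H$,*
$$\|L_H\mu-\varphi_H*\mu\|_1\le B_d\,\|\varphi_{H/4}*\mu-\varphi_H*\mu\|_1.\tag{3.1}$$
*In particular, for every sample, every $H$ and every copula density $c$,*
$$\|\tilde c_H-c\|_1\le(B_2+1)\,\|\hat c_H-c\|_1+B_2\,\|\hat c_{H/4}-c\|_1.\tag{3.2}$$

*Proof.* See Appendix.

Up to a constant, then, the local likelihood correction moves a kernel estimate no further than halving its bandwidth does. For i.i.d. data from any density on $\mathbb R^d$, the $L_1$ error of the kernel estimator tends to zero almost surely when $h\to0$ and $nh^d\to\infty$ (Devroye, 1983). By (3.1), the same is true of the local log-quadratic estimator.

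The cancellation in (2.3) is essential, and (3.1) fails for the log-linear fit $p\exp(-h^2|\nabla\log p|^2/2)$. For the triangular density on the line, the right-hand side is $O(h^2)$, while the log-linear fit loses mass of order $h^2\log(1/h)$ near the ends of the support.

### 3.2 Universal consistency and the optimal $L_1$ rate

**Assumption 3.1.** The pairs $(X_i,Y_i)$ are i.i.d., their marginal distribution functions are continuous, and their copula has a density $c$.

**Theorem 3.2.** *Under Assumption 3.1, if $h_-\le h_+\to0$ and $nh_-^2\to\infty$, then*
$$\mathbb E\sup_{h_-^2I\,\preceq\,H\,\preceq\,h_+^2I}\|\tilde c_H-c\|_1\to0.$$

*Proof.* See Appendix.

No continuity, positivity or growth condition is imposed on $c$, and the supremum covers data-driven matrices. By comparison, GCP's pointwise theorem for this estimator assumes four derivatives and $nh^6\to\infty$. A rate requires smoothness, which is most naturally expressed on the probit scale.

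**Assumption 3.2.** The density $f$ is positive, and the partial derivatives of $g=\log f$ of orders one to four are continuous and bounded in absolute value by $K(1+|x|)^K$.

Denote by $\mathcal C_K$ the class of copula densities satisfying this. It allows unbounded densities and tail dependence.

**Proposition 3.2.** *Every Gaussian and Student copula with correlation in $(-1,1)$, every Clayton copula with $\theta>0$, and every Gumbel and Frank copula has its density in $\mathcal C_K$ for some $K$.*

*Proof.* See Appendix.

**Theorem 3.3.** *Let $K\ge2$. Under Assumption 3.1 there is $C=C(K)$ such that, for all $n$ and all $h\le1$,*
$$\sup_{c\in\mathcal C_K}\mathbb E\|\tilde c_h-c\|_1\le C\left(h^4+\frac1{\sqrt{nh^2}}\right).$$
*For $h=n^{-1/10}$ this is $2Cn^{-2/5}$. Conversely, every estimator has maximal $L_1$ risk over $\mathcal C_K$ at least $n^{-2/5}/C$, even if the margins are known.*

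*Proof.* See Appendix.

Neither the corners nor the ranks cost a logarithmic factor. Dividing $\tilde c_H$ by its integral at most doubles its $L_1$ error, so both theorems extend to the renormalised estimator.

### 3.3 Blow-up in $L_q$

**Theorem 3.4.** *Let $1<q\le\infty$. There are $\varepsilon_q>0$ and $n_0$ such that, for every sample of size $n\ge n_0$ without ties that is not perfectly monotone, every $h\le\varepsilon_q/\log n$ and every copula density $c$,*
$$\|\tilde c_h-c\|_q\ge\exp\left\{\frac{1-1/q}{20\,h^2\log n}\right\}.$$
*The same holds for $\tilde c_h/\int\tilde c_h$.*

*Proof.* See Appendix.

With $q=2$ and $h=n^{-1/10}$, the integrated squared error is at least $\exp\{n^{1/5}/(20\log n)\}$, even under independence. The cause is built into the normal scores. The two largest always differ by about $\log2/\sqrt{2\log n}$, which is many bandwidths. The observation with the largest $X$ is therefore isolated, and the fit places mass of order $1/n$ on an exponentially small ellipse around it. An error computed on a fixed grid will usually miss such an ellipse.

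## 4 Bandwidth choice

Theorem 3.4 leaves open the use of bandwidths larger than $\varepsilon_q/\log n$. The fit reproduces Gaussian densities exactly, so these bandwidths cause no smoothing bias at a Gaussian copula. The next result rests on the fact that no other member of $\mathcal C_K$ has even a vanishing leading bias.

**Theorem 4.1.** *Let $1<q\le\infty$. Under Assumptions 3.1 and 3.2, if $c$ is not a Gaussian copula density, there are $h_1,\gamma>0$ such that*
$$\mathbb P\Big(\inf_{0<h\le h_1}\|\tilde c_h-c\|_q\ge\gamma(\log n)^{-4}\Big)\to1.$$

*Proof.* See Appendix.

For practical use, GCP favour a nearest-neighbour bandwidth. In its Euclidean form, $f(x)$ is estimated by $L_{D_k(x)}\hat\mu_n(x)$, where $D_k(x)$ is the distance from $x$ to the $k$th closest $\hat Z_i$. Call the back-transformed estimator $\tilde c^{\,\mathrm{NN}}_k$. Its windows are never nearly empty. In the corners, however, they become so wide that the estimate reverts to a global Gaussian copula fit.

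**Theorem 4.2.** *Under Assumption 3.1, let $c$ be bounded and let $\rho=\mathbb E(ST)\ne0$. If $\alpha=k/n\to0$, then for all $q\in[1,\infty)$ and $\varepsilon>0$,*
$$\mathbb P\Big(\|\tilde c^{\,\mathrm{NN}}_k-c\|_q\ge\alpha^{\frac1q-\frac{|\rho|}{1+|\rho|}+\varepsilon}\Big)\to1.$$

*Proof.* See Appendix.

The selection rule of GCP aims at the pointwise optimal order $\alpha\asymp n^{-1/5}$. For a Frank copula other than independence, the $L_1$ error is then larger than $n^{-1/5}$ with probability tending to one. The fixed bandwidth gives $n^{-2/5}$.

## 5 Concluding remarks

With a fixed bandwidth, the probit local log-quadratic estimator is universally consistent in total variation, and rate optimal on classes containing the standard families. It can therefore be relied on for probabilities, uniformly over all events. It cannot be relied on for quantities such as $\int c^2$ or $\sup c$.

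The spikes can be cut off by using $\min(\tilde c_H,2\hat c_H)$. On the probit scale this adds at most $(f-2\varphi_H*f)_++2|\varphi_H*(\hat\mu_n-f)|$ to the absolute error. By Lemmas A.2 and A.3, Theorems 3.2 and 3.3 remain valid.

Some limitations should be noted. The proofs use the Gaussian kernel, and the constants have not been optimised. In particular, Theorem 3.4 uses only the isolation that is forced on every sample, and its bound is not large at realistic sample sizes. Theorem 4.2 is only a lower bound, and the best rate attainable over all $k$ is not determined here.

## A Appendix

Below, $C$ denotes a positive constant that may change from line to line. It depends only on $d$, and on $K$ when Assumption 3.2 is in force, unless a particular copula has been fixed. For a kernel $\kappa$, write $\kappa_r=r^{-d}\kappa(\cdot/r)$. Put $\varphi=\varphi_I$ and $L=L_I$.

Let $\psi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. It is a Schwartz function with $|\nabla\psi|\le\psi$ and $|\nabla^2\psi|\le C\psi$. For a tiling of $\mathbb R^d$ by unit cubes $Q$, the fundamental theorem of calculus in each coordinate gives
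$$\sum_Q\sup_Q|u|\le C\sum_{j=0}^d\|\nabla^ju\|_1.\tag{A.1}$$

Three lemmas come first, of which the first is the main tool. Its second step is akin to the classical fact that smooth nonnegative definite matrix functions have Lipschitz square roots (Stroock and Varadhan, 1979, Section 5.2).

**Lemma A.1.** *Let $p=\varphi*\mu$ and $P=\psi*p$. For every closed unit cube $Q$,*
$$\int_QL\mu\le C\inf_QP.$$

*Proof.* One has $P(x)\ge C^{-1}\int e^{-|x-y|}\mu(dy)$ and $\sup_QP\le C\inf_QP$. In particular $p\le CP$, which settles the case of a measure carried by a hyperplane. Otherwise, let $W$ have law $\mu_x$ under $\mathbb E_x$.

*Step 1: moments.* Let $x_1$ maximise $p$ on $Q$, and put $A=P(x_1)/p(x_1)$. The lower bound on $P$ gives $\mathbb E_{x_1}e^{\sqrt d|W-x_1|}\le CA$ and $\mathbb E_x|W-x|^{6d}\le CP(x)/p(x)$. By Jensen's inequality, for $x\in Q$,
$$\frac{p(x)}{p(x_1)}=e^{-|x-x_1|^2/2}\,\mathbb E_{x_1}e^{(x-x_1)\cdot(W-x_1)}\ge\frac1{CA}.\tag{A.2}$$
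Hence $P/p\le CA^2$ on $Q$. With $\xi=W-m(x)$, it follows that
$$\mathbb E_x|\xi|^6\le M^6\quad\text{on }Q,\qquad\text{where }M=CA^{1/(3d)}\ge1.$$

*Step 2: the square root of $\Sigma$.* The laws $\mu_x$ form an exponential family. Thus $\nabla m=\Sigma$ and, for a unit vector $e$, $\partial_e\Sigma=\mathbb E_x[\xi\xi^\top(e\cdot\xi)]$. Put $\Gamma=\Sigma^{1/2}$, and work in an eigenbasis of $\Gamma(x)$, with eigenvalues $\sigma_i\le M$. Two applications of the Cauchy–Schwarz inequality give
$$|(\partial_e\Sigma)_{ij}|\le\sigma_i\big(\mathbb E_x|\xi_j||\xi|^3\big)^{1/2}\le M^{3/2}\sigma_i\sigma_j^{1/2}.$$
Differentiating $\Gamma^2=\Sigma$ then yields
$$|(\partial_e\Gamma)_{ij}|=\frac{|(\partial_e\Sigma)_{ij}|}{\sigma_i+\sigma_j}\le\tfrac12M^{3/2}\sigma_i^{1/2}.\tag{A.3}$$

*Step 3: a change of variables.* Let $z=\Gamma^{-1}(x-m)$, so that $L\mu=p\,e^{-|z|^2/2}/\det\Gamma$. Fix $t\ge1$ and define
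$$E_t=\{x\in Q:|z(x)|\le t\},\qquad\eta=(9d^2t^2M^3)^{-1},\qquad\Theta(x)=x+\eta z(x).$$
With $J=\eta(\Gamma+\eta I)^{-1}$, the equation $\Theta(x)=b$ is equivalent to $x=\Psi_b(x)$, where
$$\Psi_b(x)=b+J(x)(m(x)-b),\qquad\partial_e\Psi_b=J\Sigma e-J(\partial_e\Gamma)(\Psi_b-b)/\eta.$$
Here $\|J\Sigma\|\le\eta M\le1/9$. By (A.3), the entries of $J\partial_e\Gamma$ are at most $M^{3/2}\eta^{1/2}/4$ in absolute value, so $\|J\partial_e\Gamma\|\le1/(12t)$. Therefore
$$\|\nabla\Psi_b(x)\|\le\tfrac12\quad\text{whenever }x\in Q\text{ and }|\Psi_b(x)-b|\le3\eta t.\tag{A.4}$$

Suppose that $x,x'\in E_t$ have the same image $b$ under $\Theta$. Both are fixed points of $\Psi_b$ within $\eta t$ of $b$. Along the segment from $x$ to $x'$, as long as (A.4) applies, $|\Psi_b-b|\le\eta t+\frac12|x-x'|\le2\eta t$. By continuity, (A.4) applies on the whole segment. Hence $|x-x'|\le\frac12|x-x'|$, and $\Theta$ is injective on $E_t$.

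Differentiating $x=\Psi_{\Theta(x)}(x)$ gives $\nabla\Theta=(I+\eta\Gamma^{-1})(I-\nabla\Psi_b)$ at $b=\Theta(x)$. On $E_t$, therefore,
$$\frac{(\eta/2)^d}{\det\Gamma}\le|\det\nabla\Theta|\le\frac{(3M)^d}{\det\Gamma}.\tag{A.5}$$
As $\Theta(E_t)$ lies in a cube of side 3, injectivity gives $\int_{E_t}(\det\Gamma)^{-1}\le(6/\eta)^d\le Ct^{2d}A$. Summing over the shells $t-1\le|z|\le t$,
$$\int_QL\mu\le Cp(x_1)A\sum_{t=1}^\infty t^{2d}e^{-(t-1)^2/2}\le CP(x_1).\qquad\square$$

**Lemma A.2.** *Under Assumption 3.1, $\mathbb E\,n^{-1}\sum_i|\hat Z_i-Z_i|\le Cn^{-1/2}$. Moreover, for $h\le1$,*
$$\mathbb E\|\varphi_h*(\hat\mu_n-f)\|_1\le C(nh^2)^{-1/2}.$$

*Proof.* Let $F_n$ and $\hat F_n$ be the empirical distribution functions of the $S_i$ and of the $\hat S_i$. The two samples are ordered alike, so $n^{-1}\sum|\hat S_i-S_i|=\int|\hat F_n-F_n|$.

Put $w=\min(\Phi,1-\Phi)$. Then $\mathbb E|F_n-\Phi|\le(w/n)^{1/2}$. Since $\hat F_n=\lfloor(n+1)\Phi\rfloor/n$, also $|\hat F_n-\Phi|\le\min(1/n,w)\le(w/n)^{1/2}$. As $\sqrt w$ is integrable and the $T_i$ are treated identically, the first claim follows.

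Let $\mu_n$ be the empirical measure of the $Z_i$. Translating $\varphi_h$ by $y$ changes it by at most $|y|/h$ in $L_1$, so $\mathbb E\|\varphi_h*(\hat\mu_n-\mu_n)\|_1\le C(nh^2)^{-1/2}$. The usual variance bound gives
$$\mathbb E|\varphi_h*(\mu_n-f)|\le(4\pi nh^2)^{-1/2}(\varphi_{h/\sqrt2}*f)^{1/2}.$$
The last factor has a bounded integral, by the Cauchy–Schwarz inequality with weight $1+|x|^4$, because the margins of $f$ are standard normal. $\square$

**Lemma A.3.** *There are $h_0,\varepsilon_0>0$, depending only on $K$, such that the following hold for $c\in\mathcal C_K$, $h\le h_0$ and $|x|\le\log(1/h)$.*

1. *The numbers $\varphi_h*f(x)$, $\psi_h*\varphi_h*f(x)$ and $f(x')$, for $|x'-x|\le2h$, lie in $[f(x)/2,2f(x)]$.*
2. *If $|j_h(\mu-f)(x)|\le\varepsilon_0f(x)$, then $|L_h\mu(x)-L_hf(x)|\le C|j_h(\mu-f)(x)|$.*
3. *$|L_hf(x)-f(x)|\le Ch^4(1+|x|)^{4K}f(x)$.*

*In addition, for fixed $x$ and $h\to0$,*
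$$h^{-4}(L_hf-f)(x)\to-\tfrac18f(x)\,(\Delta^2g+4\nabla g\cdot\nabla\Delta g)(x).\tag{A.6}$$

The limit (A.6) is the bias given by Loader (1996) and GCP. What is needed here is the uniformity in the first three statements.

*Proof.* The disc of radius 2 has $f$-mass between $1/2$ and 1, and $g$ has bounded oscillation on it. Hence $|g(0)|\le C$, and $f(x)\ge\exp\{-C\log^{K+1}(1/h)\}$. Write
$$\frac{j_hf(x)}{f(x)}=\int\frac{f(x+hw)}{f(x)}\,\mathbf k(w)\,dw,\qquad\mathbf k(w)=(1,\ w,\ ww^\top-I)\,\varphi(w).$$
The region $|w|>h^{-1/4}$ contributes at most $h^{-2}f(x)^{-1}\sup_{|w|>h^{-1/4}}|\mathbf k(w)|=O(h^5)$. The same is true with $\psi*\varphi$ in place of $\mathbf k$.

Put $\beta=h(1+|x|)^K$. On $|w|\le h^{-1/4}$, $\beta|w|\to0$ uniformly. Let $G_j(w)$ be the term of degree $j$ in the Taylor expansion of $g(x+hw)$, so that $|G_j|\le C\beta^j|w|^j$. On that region,
$$f(x+hw)/f(x)=e^{G_1+G_2}+G_3+\varrho,\qquad|\varrho|\le C\beta^4|w|^4.$$
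This proves statement 1, and shows that $j_hf(x)/f(x)\to(1,0,0)$ uniformly. Statement 2 follows because $\Lambda$ is homogeneous, and Lipschitz near that point.

Next, let $v=\int_{\mathbb R^2}e^{G_1+G_2}\mathbf k=(1+O(\beta^2),O(\beta),O(\beta^2))$. Since $e^{G_1+G_2}\varphi$ is a multiple of a Gaussian density, $\Lambda(v)=1$ exactly. Also $j_hf(x)/f(x)=v+O(\beta^3)$. Within $O(\beta^3)$ of $v$, the smooth remainder in (2.3) has gradient $O(\beta^2)$. The linear part of (2.3) turns $\mathbf k$ into the even kernel $(2-|w|^2/2)\varphi$, which annihilates $G_3$. Thus
$$\frac{L_hf(x)}{f(x)}=1+\int_{|w|\le h^{-1/4}}\varrho(w)\,(2-|w|^2/2)\,\varphi(w)\,dw+O(\beta^5),$$
which gives statement 3.

For fixed $x$ and $w$, $\varrho=G_1G_3+G_4+o(h^4)$. Every homogeneous quartic $G$ satisfies $\int G\,(2-|w|^2/2)\varphi=-\Delta^2G/8$. Dominated convergence gives (A.6). $\square$

### Proof of Proposition 3.1

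By an affine change of variables, take $H=I$, and assume that $\mu$ is not carried by a hyperplane. Summing Lemma A.1 over a tiling gives the upper bound, since $\int P=1$.

For the lower bound, fix $x_0$ and $\varepsilon\in(0,1/2]$, and let $x_*$ maximise $p(x)e^{-\varepsilon|x-x_0|}$. Then $p(x)\le p(x_*)e^{\varepsilon|x-x_*|}$ for all $x$. Consequently
$$|m(x_*)-x_*|=|\nabla\log p(x_*)|\le\varepsilon,\qquad P(x_*)\le Cp(x_*),$$
with $C$ independent of $\varepsilon$.

Apply the proof of Lemma A.1 to the unit cube $Q$ centred at $x_*$, with $t=1$. Now $A\le C$, so $M$ and $\eta$ can be taken to be dimensional constants, and $p\ge p(x_*)/C$ on $Q$ by (A.2). Choose $\varepsilon=\eta/4$.

Let $|b-x_*|\le\eta/(4M^2)$. Since $\|J\|\le1$ and $\|\Sigma-I\|\le M^2$, one has $|\Psi_b(b)-b|\le|m(b)-b|\le\eta/2$. By (A.4) and continuity along rays from $b$, $\Psi_b$ is a contraction of the closed ball of radius $\eta$ about $b$ into itself. Its fixed point lies in $E_1$ and is mapped to $b$ by $\Theta$.

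So $\Theta(E_1)$ has volume at least $1/C$, and (A.5) gives $\int_{E_1}(\det\Gamma)^{-1}\ge1/C$. Therefore $\int_QL\mu\ge p(x_*)/C\ge p(x_0)e^{\varepsilon|x_*-x_0|}/C$, whence
$$p(x_0)\le C\int e^{-\varepsilon|x-x_0|}L\mu(x)\,dx.$$
Integrating over $x_0$ completes the proof. $\square$

### Proof of Theorem 3.1

Make the same reductions, and let $\delta=\|\varphi_{1/2}*\mu-p\|_1$. The Fourier transform of $-\Delta p$ is that of $\varphi_{1/2}*\mu-p$ multiplied by the Schwartz function $|\zeta|^2/(e^{3|\zeta|^2/8}-1)$. Hence
$$\|\nabla^j\Delta p\|_1\le C\delta,\qquad0\le j\le d+1.\tag{A.7}$$

For $R\ge1$, put $P_R=\psi_R*p$ and $u_R=P_R-p$. The function $\chi=(1+\sqrt{1+|x|^2})\psi$ satisfies $\nabla\chi=-x\psi$. Therefore $\partial_r\psi_r=r\Delta(\chi_r)$, and
$$u_R=\int_0^Rr\,\chi_r*\Delta p\,dr.$$
By (A.7), $\|u_R\|_1\le CR^2\delta$. Placing one derivative on $\chi_r$ and the others on $\Delta p$ gives $\|\nabla^ju_R\|_1\le CR\delta$ for $1\le j\le d+2$. By (A.1), the function $e_R=|u_R|+R|\nabla u_R|+R^2|\nabla^2u_R|$ thus satisfies
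$$\sum_Q\sup_Qe_R\le CR^3\delta.\tag{A.8}$$

Define $\tau=|\nabla p|/p+(|\nabla^2p|/p)^{1/2}$. The properties of $\psi$ give $|\nabla^jP_R|\le CR^{-j}P_R$ for $j=1,2$. At a point where $e_R\le P_R/2$, it follows that $p\ge P_R/2$ and $\tau\le C_0/R$, for a constant $C_0\ge1$. Consequently,
$$\tau>C_0/R\quad\Longrightarrow\quad P_R\le2e_R\ \text{ and }\ p\le3e_R.\tag{A.9}$$
Taking $R=C_0/\lambda$ and using (A.8),
$$\int_{\{\tau>\lambda\}}p\le C\lambda^{-3}\delta,\qquad0<\lambda\le1.\tag{A.10}$$

By (2.3), there is a constant $\tau_0\in(0,1]$ such that $|L\mu-p|\le\frac12|\Delta p|+Cp\tau^4$ wherever $\tau\le\tau_0$. By (A.7) and (A.10),
$$\int_{\{\tau\le\tau_0\}}|L\mu-p|\le C\delta+C\int_0^{\tau_0}\lambda^3\int_{\{\tau>\lambda\}}p\ d\lambda\le C\delta.$$

On $\{\tau>\tau_0\}$, the integral of $p$ is at most $C\delta$ by (A.10). To bound that of $L\mu$, let $R_0=C_0/\tau_0$, and let $Q$ be a cube of the tiling containing a point $x$ with $\tau(x)>\tau_0$. Since $\psi\le R_0^d\psi_{R_0}$, Lemma A.1 and (A.9) give
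$$\int_QL\mu\le CP_{R_0}(x)\le C\sup_Qe_{R_0}.$$
By (A.8), these cubes contribute at most $C\delta$ in total. This proves (3.1), and (3.2) follows by the triangle inequality. $\square$

### Proof of Theorem 3.2

Let $H'$ be $H$ or $H/4$. Since $H'\succeq h_-^2I/4$, the density $\varphi_{H'}$ is the convolution of $\varphi_{h_-/2}$ with a probability measure. Therefore
$$\|\varphi_{H'}*\hat\mu_n-f\|_1\le\|\varphi_{h_-/2}*(\hat\mu_n-f)\|_1+\int\sup_{|y|\le h_+|w|}\|f(\cdot-y)-f\|_1\,\varphi(w)\,dw.$$
The right-hand side does not depend on $H$. Its first term tends to zero in mean by Lemma A.2. Its second tends to zero by continuity of translation in $L_1$ and dominated convergence. Now apply (3.2). $\square$

### Proof of Proposition 3.2

Call a function *tame* if it and its derivatives up to order four are continuous and polynomially bounded. Sums, products and compositions of tame functions are tame. It suffices to show that $\log c(\Phi(s),\Phi(t))$ is tame. For a Gaussian copula it is a quadratic, and a Frank density is smooth and positive on the closed square.

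Put $a(s)=-\log\Phi(s)$, $\lambda=-a'$ and $\kappa=-(\log a)'$. Both $\lambda$ and $\kappa$ are positive and at most $\phi/\{\Phi(1-\Phi)\}\le C(1+|s|)$. They satisfy $\lambda'=-\lambda(s+\lambda)$ and $\kappa'=\kappa(\kappa-s-\lambda)$. Hence $a$ and $\log a$ are tame. Write $a=a(s)$ and $b=a(t)$.

For the Clayton copula,
$$\log c=\log(1+\theta)+(1+\theta)(a+b)-(2+1/\theta)\log(e^{\theta a}+e^{\theta b}-1),$$
which is tame in $(a,b)\in[0,\infty)^2$.

For the Gumbel copula, with $w=(a^\theta+b^\theta)^{1/\theta}$,
$$\log c=a+b-w+(\theta-1)\log(ab)+(1-2\theta)\log w+\log(w+\theta-1).$$
As $\log(e^x+e^y)$ is tame, so are $\log w$ and $\log(w+\theta-1)$. Since $w\le a+b$, $w$ is tame too.

For the Student copula with $\nu$ degrees of freedom, write the marginal quantile at $\Phi(s)$ as $\sqrt\nu\sinh\xi(s)$. The density of $\xi(S)$ is proportional to $\cosh^{-\nu}$, and its tail probabilities are at most a constant times that density. Hence $0<\xi'\le C\phi(s)/\Phi(-|s|)\le C(1+|s|)$. Also $\xi''=\xi'(\nu\xi'\tanh\xi-s)$, so $\xi$ is tame. With $\zeta=\xi(t)$ and a positive definite quadratic form $\mathcal Q$,
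$$\log c=\text{const}+(\nu+1)\log(\cosh\xi\cosh\zeta)-\tfrac{\nu+2}2\log\{1+\mathcal Q(\sinh\xi,\sinh\zeta)\}.$$
This has bounded derivatives of all positive orders in $(\xi,\zeta)$. $\square$

### Proof of Theorem 3.3

*Upper bound.* By Proposition 3.1, only small $h$ needs consideration. By Lemma A.2, it is enough to show that every probability measure $\mu$ satisfies
$$\|L_h\mu-f\|_1\le C(h^4+\delta),\qquad\delta=\|\varphi_{h/2}*(\mu-f)\|_1.$$
Put $e=|j_h(\mu-f)|+|\psi_h*\varphi_h*(\mu-f)|$. Each component here has the form $\kappa_h*\varphi_{h/2}*(\mu-f)$ for a fixed Schwartz function $\kappa$. For a tiling by squares $Q$ of side $h$, (A.1) therefore gives
$$h^2\sum_Q\sup_Qe\le C\delta.\tag{A.11}$$
Let $\ell=\log(1/h)$, and split the plane into three parts.

Where $|x|\le\ell$ and $e(x)\le\varepsilon_0f(x)$, Lemma A.3 gives $|L_h\mu-f|\le Ce+Ch^4(1+|x|)^{4K}f$. This integrates to at most $C(\delta+h^4)$.

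If a square $Q$ contains a point $x$ with $|x|\le\ell$ and $e(x)>\varepsilon_0f(x)$, then Lemma A.1, rescaled, and statement 1 of Lemma A.3 give
$$\int_Q(L_h\mu+f)\le Ch^2\{\psi_h*\varphi_h*\mu(x)+f(x)\}\le Ch^2e(x).$$
By (A.11), these squares contribute at most $C\delta$.

By Lemma A.1 again, the squares meeting $\{|x|>\ell\}$ contribute at most
$$C\int_{|x|>\ell-2}(e+\psi_h*\varphi_h*f+f)\le C\delta+C\exp(-4\ell)=C(\delta+h^4).$$
Markov's inequality was used here: for $h\le1/8$, the function $\exp(4|x|)$ has bounded integral against both densities.

*Lower bound.* Take a smooth $b\not\equiv0$ with compact support in $(0,1)$ and $\int b=0$. Split $[1/4,3/4]^2$ into $N^2$ equal squares, where $N=\lceil n^{1/10}\rceil$. Let $b_i$ be $b(u)b(v)$ with its arguments rescaled to the $i$th square, and put
$$c_\omega=1+\varepsilon N^{-4}\sum_i\omega_ib_i,\qquad\omega\in\{0,1\}^{N^2}.$$
The margins are uniform. For small fixed $\varepsilon$, the derivatives of $\log c_\omega(\Phi(s),\Phi(t))$ up to order four are bounded by 1, so $c_\omega\in\mathcal C_2$.

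Changing $\omega_i$ alters $c_\omega$ only on the $i$th square, by an $L_1$ distance of order $\varepsilon N^{-6}$. The squared Hellinger distance between the two corresponding $n$-samples is at most $Cn\varepsilon^2N^{-10}\le1$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega$ errs, for some $\omega$, on at least a fixed fraction of the coordinates in expectation. The maximal $L_1$ risk is thus at least $N^{-4}/C$. $\square$

### Proof of Theorem 3.4

All normal scores have absolute value at most $\sqrt{2\log n}$. By Mills' ratio, the gap between the two largest is asymptotic to $\log2/\sqrt{2\log n}$, so it exceeds $(5\log n)^{-1/2}$ for $n\ge n_0$. Put $r^2=1/(5h^2\log n)$. Then $\log n\le5\varepsilon_q^2r^2$, and all inequalities below hold once $\varepsilon_q$ is small enough.

Move the point with the largest first coordinate to the origin, and rescale so that the bandwidth is 1. The other points $y_j$ satisfy $r\le|y_j|\le9r\log n\le r^3$. Their weights in $\mu_x$, relative to that of the origin, are $w_j(x)=\exp(x\cdot y_j-|y_j|^2/2)$. Define
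$$N_0=\sum_jw_j(0)\,y_jy_j^\top,\qquad\mathcal E=\{x:x^\top N_0^{-1}x\le1\}.$$
The matrix $N_0$ is invertible because the points are not collinear. Its trace is at most $nr^6e^{-r^2/2}\le e^{-2r^2/5}$. On $\mathcal E$, therefore, $|x|\le e^{-r^2/5}\le r^{-3}$. It follows that $w_j(x)/w_j(0)\in[1/e,e]$ and $w:=\sum_jw_j(x)\le1$ there.

Let $N=\sum_jw_j(x)y_jy_j^\top/(1+w)$, so that $\Sigma=N-mm^\top$. By the Cauchy–Schwarz inequality, $mm^\top\preceq\frac w{1+w}N\preceq N/2$. On $\mathcal E$ this gives
$$N_0/(4e)\preceq\Sigma\preceq eN_0,\qquad m^\top\Sigma^{-1}m\le1,\qquad x^\top\Sigma^{-1}x\le4e.$$
Since also $p(x)\ge\varphi(x)/n$, the fit (2.2) is at least $(Cn\sqrt{\det N_0})^{-1}$ on $\mathcal E$. The area of $\mathcal E$ is $\pi\sqrt{\det N_0}$, so the fit gives it mass at least $1/(Cn)$. By Proposition 3.1, so does the renormalised fit.

The image of $\mathcal E$ in $\mathcal I$ lies in a square of side $e^{-r^2/5}$. Having uniform margins, any copula gives that square mass at most $e^{-r^2/5}$. Hölder's inequality yields
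$$\|\tilde c_h-c\|_q\ge\Big(\frac1{Cn}-e^{-r^2/5}\Big)e^{\frac25(1-1/q)r^2}\ge e^{\frac14(1-1/q)r^2},$$
and likewise after renormalisation. $\square$

### Proof of Theorem 4.1

It is first shown that the limit in (A.6) is not identically zero. Suppose that it is, so that $\operatorname{div}(f^4\nabla\Delta g)=0$.

The density $f$ varies by a bounded factor on the disc of radius $(1+|x|)^{-K}$ about $x$, so $f(x)\le C(1+|x|)^{2K}$. As $f$ has all moments, $f^4$ times any polynomial is integrable. One may therefore multiply the equation by $\Delta g$ and integrate by parts, obtaining $\int f^4|\nabla\Delta g|^2=0$. Thus $\Delta g$ is constant.

Being polynomially bounded, $g$ is then a polynomial, by Liouville's theorem. If its degree exceeded two, its leading homogeneous part would be a nonzero harmonic polynomial, hence positive on some open cone. That contradicts $\int e^g=1$. So $f$ is Gaussian, which has been excluded.

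By (A.6) and Fatou's lemma, there are a disc $\mathcal B$ and $h_1,\gamma_1>0$ such that $\int_{\mathcal B}|L_hf-f|\ge\gamma_1h^4$ for all $h\le h_1$. Decrease $h_1$ so that Lemma A.3 applies on $\mathcal B$, and put $h_*=\varepsilon_q/\log n$. By (A.11) and Lemma A.2, uniformly in $h\in[h_*,h_1]$,
$$\sup_x|j_h(\hat\mu_n-f)(x)|\le Ch_*^{-2}\|\varphi_{h_*/2}*(\hat\mu_n-f)\|_1=O_P(n^{-1/2}\log^3n).$$
As $f$ is bounded below on $\mathcal B$, statement 2 of Lemma A.3 gives, uniformly in those $h$,
$$\|\tilde c_h-c\|_q\ge\|\tilde c_h-c\|_1\ge\gamma_1h_*^4-O_P(n^{-1/2}\log^3n).$$

For $h<h_*$, the error is at least 1 by Theorem 3.4, unless the sample is perfectly monotone. That event has vanishing probability: since $c>0$, disjoint pairs of observations are concordant independently, with a fixed probability in $(0,1)$. $\square$

### Proof of Theorem 4.2

Represent uniform order statistics as ratios of sums of exponential variables. The strong law then shows that $\max_iU_i/\hat U_i$ and $\max_i(1-U_i)/(1-\hat U_i)$ are $O_P(1)$, and similarly for the $V_i$. Since $\Phi(-s-t)\le e^{-t^2/2}\Phi(-s)$ for $s,t\ge0$, it follows that $\max_i(|\hat Z_i|-|Z_i|)_+=O_P(1)$.

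Let $r=\sqrt{2\log(1/\alpha)}$ and fix $\theta>0$. The expected number of $Z_i$ with $|Z_i|>(1+\theta/2)r$ is at most $n\|c\|_\infty\alpha^{(1+\theta/2)^2}=o(k)$. With probability tending to one, therefore, fewer than $k$ of the $\hat Z_i$ lie outside the disc of radius $(1+\theta)r$ about the origin.

Let $v$ be a unit eigenvector of $\operatorname{Cov}(Z)$ for the eigenvalue $1+|\rho|$, and let $\mathcal B$ be the unit disc centred at $(1+2\theta)rv$. On the event just described, $h=D_k(x)\ge\theta r-1$ for all $x\in\mathcal B$. Hence $|x|/h=O(1)$ and $|x|/h^2\to0$, uniformly on $\mathcal B$.

The local law at $x$ is $\hat\mu_n$ reweighted by $\omega(y)=\exp\{x\cdot y/h^2-|y|^2/(2h^2)\}$, and
$$|\omega(y)-1|\le o(1)\,(1+|y|^2)e^{|y|}.$$
The marginal tails of $\hat\mu_n$ are at most twice the normal tails, so each exponential moment of $\hat\mu_n$ is bounded in $n$. By Lemma A.2, $\hat\mu_n$ converges weakly, in probability, to the law of $Z$. Thus $\int\omega\,d\hat\mu_n\to1$, $m(x)\to0$ and $\Sigma(x)\to\operatorname{Cov}(Z)$, in probability and uniformly on $\mathcal B$.

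Moreover, $2\pi h^2p(x)=e^{-|x|^2/(2h^2)}\int\omega\,d\hat\mu_n$ stays between two positive constants. By (2.2), uniformly on $\mathcal B$,
$$L_{D_k(x)}\hat\mu_n(x)=\alpha^{(1+2\theta)^2/(1+|\rho|)+o_P(1)},\qquad\varphi(x)=\alpha^{(1+2\theta)^2+o(1)}.$$
Since $f\le\|c\|_\infty\varphi$ and $\rho\neq0$, $f$ is negligible on $\mathcal B$ compared with its estimate. Consequently
$$\|\tilde c^{\,\mathrm{NN}}_k-c\|_q\ge\Big(\int_{\mathcal B}|L_{D_k(x)}\hat\mu_n(x)-f(x)|^q\,\varphi(x)^{1-q}\,dx\Big)^{1/q}=\alpha^{(1+2\theta)^2\left(\frac1q-\frac{|\rho|}{1+|\rho|}\right)+o_P(1)}.$$
Taking $\theta$ small gives the result. $\square$
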